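# The Posterior Probability of the True Model in Sparse Ultrahigh-Dimensional Generalized Linear Models, and the Cost of Learning the Scale of a Nonlocal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection consistency in ultrahigh-dimensional generalized linear models (GLMs) is usually proved one prior at a time, under sufficient conditions. We study the value of the posterior probability of the true model. We consider canonical GLMs with $s$ active covariates and models of size at most $m$, where $s\log n=o(\log p)$ and $m^4(\log p)^3=o(n)$. The design is well conditioned, most columns carry nearly equal information, and most pairs are nearly orthogonal. The true coefficients satisfy a beta-min condition of order $\sqrt{\log p/n}$. For every exchangeable prior with enough mass near the truth, we bound the posterior probability above and below by quantities computed from the prior. When the bounds match, the posterior of the model size behaves as if the coefficients above a detection limit had been observed and the others censored.

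We apply this to the hyper product inverse moment prior of order $r$, with a gamma hyperprior of shape above $r/2$ and a beta-binomial model prior. For fixed $s$ the limit is explicit. If $s\to\infty$, $m-s\to\infty$ and $s(\log n)^3=o(\log p)$, consistency has a sharp threshold, where the harmonic mean of the squared standardized coefficients equals $(4/r)\log p\,\log s$. Taking both the order and the shape equal to $(\log n)^2$ removes the factor $\log s$.

*Keywords:* Ultrahigh dimension; Nonlocal prior; Exchangeable prior; Strong selection consistency; Generalized linear model.

## 1 Introduction

Bayesian variable selection reports a model together with the probability that it is correct. A procedure is *strongly selection consistent* if the posterior probability of the true model tends to one. When the number of covariates $p$ grows faster than any power of the sample size $n$, this property depends heavily on the prior.

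[9] and [10] introduced nonlocal priors, whose densities vanish when a coefficient is zero. In their simplest form, the product moment (pMOM) and product inverse moment (piMOM) priors make the coefficients of a model independent, with respective densities

$$g^M_\tau(\beta)=\frac{\tau^{r+1/2}}{\Gamma(r+1/2)}\,\beta^{2r}e^{-\tau\beta^2},\qquad g_\tau(\beta)=\frac{\tau^{r/2}}{\Gamma(r/2)}\,|\beta|^{-(r+1)}e^{-\tau/\beta^2}. \tag{1}$$

Here $r$ is the order and $\tau$ sets the scale. We parametrize both so that a gamma prior on $\tau$ is conjugate.

For $p\le n$, [10] proved strong selection consistency in linear models. For GLMs of fixed dimension, [19] put a hyperprior on $\tau$ so that the data choose the scale.

For $p\gg n$, [17] proved consistency in linear models with a prescribed piMOM scale $\tau\gg\log p$. [3] and [4] treated hyper-pMOM priors whose hyperprior scale grows with $n$ or $p$, and [2] gave each coefficient its own scale. [7] proposed a piMOM prior with a common gamma-distributed scale for ultrahigh-dimensional GLMs. Their consistency argument treats $\tau$ as given, and they leave the beta-binomial model prior of [16] for future work.

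Outside the nonlocal family, [11] and [12] proved consistency in GLMs for squared signals above a large multiple of $\log p/n$. As in [5], their priors on the model size decay like a power of $p$ per variable, which excludes the beta-binomial prior of [16]. [15] bounded the posterior probabilities of wrong models, and [13] proved consistency and inconsistency for particular priors with $p=O(n)$. [18] compared model priors through the prior odds of the one-variable extensions of a model, and argued by simulation that beta-binomial priors are too diffuse.

These results leave open which priors are consistent in ultrahigh dimension, and what the posterior probability converges to when it does not tend to one. Our first goal is to answer these questions for exchangeable priors, under Conditions (A1)–(A5) below. Theorem 1 reduces both to a calculation with the prior, allowing any dependence among the coefficients.

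Our second goal is to find the cost of learning the scale of a piMOM prior under the beta-binomial model prior. Theorem 2 gives the limit for fixed $s$. When $s\to\infty$ and $s(\log n)^3=o(\log p)$, it shows that the required squared signal grows by a factor of order $\log s$. Theorem 3 removes this cost by raising the order. Proposition 1 shows that some restriction on $s$ is needed. Our growth conditions are stronger than those of [11] and [12]. In return we obtain necessary conditions, limits and sharp constants.

The proof of Theorem 1 uses two known tools. One is the prior mass and testing method [6]. The other is the truncated second moment method from sparse detection [1, 8, 14], where the detection constant $\sqrt{2\log p}$ is well known.

Section 2 describes the model and the priors. Section 3 states the results, Section 4 discusses computation, and Section 5 concludes. The proofs are in the Appendix.

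## 2 Problem modeling

### 2.1 Methodology

The responses $y_1,\dots,y_n$ are independent, with densities $\exp\{y_i\theta_i-b(\theta_i)\}$ relative to a fixed measure. Here $\theta_i=x_i^\top\beta$ and the covariates $x_i\in\mathbb R^p$ are fixed. We assume $|b'''|\le b''$ on $\mathbb R$, which covers logistic, Poisson and unit-variance Gaussian regression. As in the theory of [7], there is no separate intercept.

The true coefficient vector $\beta_0$ has support $t$, with $s=|t|\ge1$. All of these may depend on $n$, and probabilities are computed under $\beta_0$.

An *exchangeable prior* is generated in three steps:

1. Draw a size $\ell\in\{0,\dots,m\}$ with probability $w_\ell$, where $m\ge s$.
2. Draw a model $k$ uniformly among those of size $\ell$.
3. Draw its coefficients from a density $f_\ell$ on $\mathbb R^\ell$ that is symmetric in its arguments.

The beta-binomial$(1,1)$ prior truncated at $m$ has constant $w_\ell$. We call it the beta-binomial prior. The posterior probability of model $k$ is written $\pi(k\mid y)$.

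The hyper product inverse moment (hpiMOM) prior of [7] and [19] mixes $\prod_j g_\tau(\beta_j)$ over $\tau\sim\mathrm{Gamma}(a,b_0)$, where $b_0$ is a rate. For columns of equal length, their unit information factor is a constant, which we absorb into $\tau$. With $r\ge1$ and $c=r/2$,

$$f_\ell(\beta)=\frac{b_0^a\,\Gamma(c\ell+a)}{\Gamma(a)\Gamma(c)^\ell}\Big(b_0+\sum_{j=1}^{\ell}\beta_j^{-2}\Big)^{-(c\ell+a)}\prod_{j=1}^{\ell}|\beta_j|^{-(r+1)}. \tag{2}$$

### 2.2 The censored prior

Put $L=\log p$. Let $\sigma^2$ be the Fisher information per observation of a typical covariate, in the sense of (A3) below. The standardized information matrix and the *detection limit* are

$$G=\frac1{n\sigma^2}\sum_{i=1}^n b''(x_i^\top\beta_0)\,x_ix_i^\top,\qquad \delta_n=\sqrt{\frac{2L}{n\sigma^2}}.$$

For $0\le d\le m-s$, define

$$c_d=\binom{s+d}{d}\frac{w_{s+d}}{w_s},\qquad R_d=c_d\int_{[-\delta_n,\delta_n]^d}\frac{f_{s+d}(\beta_{0t},\gamma)}{f_s(\beta_{0t})}\,d\gamma,\qquad R=\sum_{d=0}^{m-s}R_d, \tag{3}$$

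with $R_0=1$. The number $c_d$ is the total prior odds, relative to $t$, of the supersets of $t$ with $d$ extra variables. In particular, $c_1$ is the ratio studied in [18].

Suppose we were told that the coefficients larger than $\delta_n$ in modulus are exactly $\beta_{0t}$, and nothing else. The conditional prior probability of model $t$ would then be $1/R$.

## 3 Theoretical properties

We use the following conditions, in which $\lambda,c_0,C>0$ and $A\ge0$ are constants.

**Condition (A1).** $s\log n=o(L)$ and $m^4L^3=o(n)$.

This allows $\log p=n^{\vartheta}$ for any $0<\vartheta<1/3$, with $s$ fixed or growing like a small power of $n$.

**Condition (A2).** $\max_{i,j}|x_{ij}|\le1$, and $\sigma^2$ is bounded away from $0$ and $\infty$. For every $u$ with at most $2m$ nonzero entries, $\lambda\|u\|^2\le u^\top Gu\le C\|u\|^2$.

**Condition (A3).** There is $\omega_n$ with $m^2L\omega_n\to0$ such that each row of $G$ has at most $n$ off-diagonal entries of modulus above $\omega_n$. All but at most $n$ diagonal entries are within $\omega_n$ of $1$.

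Strong correlations are allowed. The requirement on rows is automatic, with $\omega_n$ of order $\sqrt{L/n}$, if the upper bound in (A2) holds for vectors with up to $n/L$ nonzero entries.

For an example, take i.i.d. rows whose entries are centered, bounded by one, stationary and finitely dependent, with covariance eigenvalues bounded below. If $\|\beta_0\|_1$ is bounded, Hoeffding's inequality and (A1) give (A2) and (A3) with probability tending to one.

**Condition (A4) (Beta-min condition).** $\lambda\min_{j\in t}\beta_{0j}^2\ge(1+A+c_0)\,\delta_n^2$, and $\|\beta_0\|_\infty\le n$.

Condition (A3) forces $\lambda\le1$, so every true coefficient exceeds the detection limit.

**Condition (A5) (Prior mass).** There are $\kappa\ge s\log n$ and $\varepsilon\to0$, with $\kappa=o(\varepsilon^2L)$, such that

$$w_\ell\le w_s\,e^{\kappa}p^{A(s-\ell)_+}\ \text{ for all }\ell,\qquad f_s\ge e^{-\kappa}\ \text{ on } B=\{\beta\in\mathbb R^s:\|\beta-\beta_{0t}\|\le\varepsilon\delta_n\}.$$

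Beta-binomial, geometric and Poisson size priors satisfy the first inequality with $A=0$. The complexity prior $w_\ell\propto p^{-A\ell}$ satisfies it with its own $A$. Nothing is assumed about $f_\ell$ for $\ell\ne s$.

We need versions of (3) that tolerate relative perturbations of size $\varepsilon$. Put $\delta_\pm=(1\pm\varepsilon)\delta_n$ and $Q_d^\pm=[-\delta_\pm,\delta_\pm]^d$. For $d\ge1$, take any nonnegative measurable functions $h_d^\pm$ such that, for all $\beta\in B$,

$$h_d^-(\gamma)\le\frac{f_{s+d}(\beta,\gamma)}{f_s(\beta)}\ \text{ on }Q_d^-,\qquad \frac{f_{s+d}(\beta,\gamma)}{f_s(\beta)}\le h_d^+(\gamma)\ \text{ on }Q_d^+.$$

Set $R_0^\pm=1$, $R_d^\pm=c_d\int_{Q_d^\pm}h_d^\pm$ and $R^\pm=\sum_dR_d^\pm$. Then $1\le R^-\le R\le R^+$.

**Theorem 1 (Censoring theorem).** *Suppose (A1)–(A5) hold. Then the posterior probability of omitting a true variable tends to zero in probability, and*

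$$\{1-o_P(1)\}R^-\le\frac1{\pi(t\mid y)}\le\{1+o_P(1)\}R^-+O_P(R^+-R^-). \tag{4}$$

*Hence $R^+\to1$ is sufficient for strong selection consistency, and $R^-\to1$ is necessary. If $R^+/R^-\to1$, then*

$$R\,\pi(t\mid y)\xrightarrow{P}1,\qquad \sum_{d=0}^{m-s}\Big|\pi(k\supseteq t,\ |k|=s+d\mid y)-\frac{R_d}{R}\Big|\xrightarrow{P}0. \tag{5}$$

*The first inequality in (4) holds for any size prior with $w_s>0$.*

The response family and the design enter (3) only through $\delta_n$.

We now specialize to the hpiMOM prior. Let $F$ be the $\mathrm{Gamma}(c,1)$ distribution function, and put

$$\alpha=cs+a,\qquad \zeta_n=\delta_n^2\Big(b_0+\sum_{j\in t}\beta_{0j}^{-2}\Big),\qquad \nu_n=\frac{s}{\zeta_n}.$$

Apart from the term $b_0$, the ratio $\nu_n$ is the harmonic mean of the numbers $\beta_{0j}^2/\delta_n^2$.

**Theorem 2 (The cost of learning the scale).** *Use the beta-binomial prior and the hpiMOM prior with fixed $r$, $b_0$ and $a>r/2$. Suppose (A1)–(A4) hold with $A=0$, and $m-s\to\infty$.*

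*(i) Let $s$ be fixed. If $\nu_n\to\infty$, then $\pi(t\mid y)\xrightarrow{P}1$. If $\nu_n\to\nu<\infty$, then*

$$\pi(t\mid y)\xrightarrow{P}\frac1{E\{F(T)^{-(s+1)}\}}\in(0,1),\qquad T\sim\mathrm{Gamma}(\alpha,\ s/\nu).$$

*(ii) Let $s\to\infty$ with $s(\log n)^3=o(L)$, and put $\mu_n=s\{1-F(c\nu_n)\}$. Then*

$$\pi(t\mid y)-e^{-\mu_n}\xrightarrow{P}0.$$

*If $\mu_n\to\mu<\infty$, the posterior law of $|k\setminus t|$ converges to $\mathrm{Poisson}(\mu)$ in total variation, in probability.*

*(iii) (Posterior ratio consistency.) If $s^3\log n=o(L)$, then $\max_{k\ne t}\pi(k\mid y)/\pi(t\mid y)\xrightarrow{P}0$.*

Since $\log\{1-F(T)\}\sim-T$ as $T\to\infty$, part (ii) gives a sharp threshold. For every fixed $\eta>0$,

$$\pi(t\mid y)\xrightarrow{P}\begin{cases}1&\text{if } \dfrac{n\sigma^2s}{\sum_{j\in t}\beta_{0j}^{-2}}\ge(1+\eta)\dfrac4r\log p\,\log s,\\[3mm] 0&\text{if } \dfrac{n\sigma^2s}{\sum_{j\in t}\beta_{0j}^{-2}}\le(1-\eta)\dfrac4r\log p\,\log s.\end{cases} \tag{6}$$

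When (ii) and (iii) both apply, there is therefore a wide range of signals in which the true model is the posterior mode but has vanishing posterior probability.

The threshold falls as $r$ rises, which suggests letting the order grow.

**Theorem 3 (Strong selection consistency with a growing order).** *Use the beta-binomial prior and the hpiMOM prior with fixed $b_0$ and $a=r=r_n$. Suppose (A1)–(A4) hold with $A=0$, $r_n/\log n\to\infty$ and $r_ns\log n=o(L)$. Then $\pi(t\mid y)\xrightarrow{P}1$.*

The choice $r_n=(\log n)^2$ works whenever $s(\log n)^3=o(L)$. It needs no knowledge of $s$ or of the signal strength.

If $\lambda$ can be taken arbitrarily close to one, (A4) asks only for $n\sigma^2\min_{j\in t}\beta_{0j}^2\ge(2+\eta)\log p$. No procedure can lower the constant $2$. Indeed, by Lemma 2, a coefficient of size $(1-\eta)\delta_n$ on a randomly chosen inactive covariate changes the law of $y$ by $o(1)$ in total variation.

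The next corollary compares other priors.

**Corollary 1.** *Use the beta-binomial prior. Suppose (A1)–(A4) hold with $A=0$, and $m>s$.*

*(i) Let the coefficients be i.i.d. with a density $g$, possibly depending on $n$, such that $g\ge n^{-C}$ within $\delta_n/2$ of each true coefficient. Put $\bar g(\delta)=\int_{-\delta}^{\delta}g$. Strong selection consistency holds if $s\,\bar g((1+\eta)\delta_n)\to0$ for some $\eta>0$, and only if $s\,\bar g((1-\eta)\delta_n)\to0$ for all $\eta\in(0,1)$. With a Poisson size prior of fixed mean instead, the same holds without the factor $s$.*

*(ii) Use the pMOM prior of fixed integer order $r\ge0$, with $\tau\sim\mathrm{Gamma}(a,b_n)$, $a$ fixed and $n^{-C}\le b_n\le C$. Then strong selection consistency requires*

$$\frac{b_n+\|\beta_0\|^2}{s}\gg s^{2/(2r+1)}\,\delta_n^2.$$

Thus a moment prior whose scale is set by the data, meaning $b_n=O(\|\beta_0\|^2)$, pays a power of $s$. The normal prior ($r=0$) pays $s^2$. By (6), the inverse moment prior pays only $\log s$.

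**Remark 1.** [7] gives equal prior weight to all models of size at most $m$. With that choice, prior (2) with fixed parameters, $m>s$ and (A1)–(A4), the first inequality in (4) gives $\pi(t\mid y)\xrightarrow{P}0$. Their consistency statement therefore does not extend to a gamma-distributed $\tau$.

Finally, when $s$ is larger, strong signals can raise the common scale enough to hide a weak signal.

**Proposition 1 (Masking).** *Use the priors of Theorem 2. Suppose (A2) holds, $m^4L^3=o(n)$, $p\ge n$ and $s\ge2$. Let $s-1$ true coefficients have moduli in $[n^{-1/5},n]$, and call the remaining one $\beta_{01}$. There is a constant $c_*>0$ such that $n\sigma^2\beta_{01}^2\le c_*s\log n$ implies $\pi(t\mid y)\xrightarrow{P}0$.*

Suppose $L/\log n\to\infty$ and $s\log n$ is a large multiple of $L$. Then such a $\beta_{01}$ can satisfy (A4). In that case $\nu_n\ge s\{1-o(1)\}$, and the calculation in the proof of Theorem 2(ii) gives $R\to1$. So (5) can fail if $s\log n=o(L)$ is weakened to $s\log n=O(L)$.

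## 4 Computational Strategy

The limit in Theorem 2(i) is a one-dimensional integral, and that in Theorem 2(ii) needs only an incomplete gamma function. Both can be evaluated for a hypothesized signal without searching the model space.

For $r=2$ we have $F(T)=1-e^{-T}$, so

$$R=\sum_{d=0}^{m-s}\binom{s+d}{d}\Big(1+\frac d{\zeta_n}\Big)^{-(s+a)},\qquad \mu_n=se^{-\nu_n}.$$

For example, take $a=2$, a design with $\lambda>1/2$, and one true coefficient equal to $\sqrt2\,\delta_n$. The posterior probability of the true model tends to $1/\sum_{d\ge0}(d+1)(2d+1)^{-3}\approx0.875$.

In practice, [7] and [17] search for the posterior mode using Laplace approximations and the S5 algorithm. Theorem 2(iii) concerns the exact mode. We do not analyze the approximation or the search.

## 5 Conclusion

Under (A1)–(A5), selection consistency is decided by the conditional prior probability that undetectable effects exist, given the detectable ones. For the hpiMOM prior with a beta-binomial model prior, this yields explicit limits and the threshold (6). A growing order retains the data-driven scale and removes its cost.

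Proposition 1 shows that $s\log n=o(\log p)$ is the right order for the general formula. We do not know the best replacement for $m^4(\log p)^3=o(n)$. Unknown dispersion is also open, as are designs such as compound symmetry in which all pairs of covariates are strongly correlated.

## 6 Appendix

Throughout, $n$ is large, and $C$ and $c'$ are positive constants that may change from line to line.

### 6.1 Preliminaries

By (A1) we may assume $\omega_n\ge\sqrt{L/n}$. Put

$$z=\sqrt{2L},\qquad z_0=\sqrt{2L+2\log n},\qquad \rho=\varepsilon z.$$

Then $\kappa=o(\rho^2)$, $\rho^2=o(L)$ and $z_0-z=o(\rho)$.

Write $\Delta=\sigma\sqrt n(\beta-\beta_0)$ and $Z=(\sigma\sqrt n)^{-1}\sum_i\{y_i-b'(x_i^\top\beta_0)\}x_i$. The likelihood ratio of $\beta$ to $\beta_0$ is

$$\Lambda(\Delta)=\exp\{\Delta^\top Z-\psi(\Delta)\},\qquad \psi(\Delta)=\log Ee^{\Delta^\top Z}.$$

The function $\log\Lambda$ is concave and vanishes at $0$, and $E\Lambda(\Delta)=1$.

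Fix a large constant $M$. Call $\Delta$ *moderate* if it has at most $2m$ nonzero entries and $\|\Delta\|^2\le MmL$. A moderate $\Delta$ moves each $\theta_i$ by $O(\|\Delta\|_1/\sqrt n)=o(1)$. Taylor's theorem, $|b'''|\le b''$ and (A1)–(A3) give, uniformly over moderate $\Delta$,

$$\big|\psi(\Delta)-\tfrac12\Delta^\top G\Delta\big|\le\frac{C\|\Delta\|_1\|\Delta\|^2}{\sqrt n}=o(1),\qquad \omega_n\|\Delta\|_1^2=o(1). \tag{7}$$

We use the following terms.

- Indices $j\ne l$ are *adjacent* if $|G_{jl}|>\omega_n$. An index $j$ is *regular* if $|G_{jj}-1|\le\omega_n$.
- $\mathcal N$ is the set of regular indices that are neither in $t$ nor adjacent to $t$. Thus $p-|\mathcal N|\le3sn$.
- A set or tuple is *separated* if it consists of distinct, pairwise nonadjacent elements of $\mathcal N$.
- A set $H\subseteq t^c$ is an *extension* if it can be ordered so that each element is adjacent to $t$ or to an earlier element. The empty set is an extension.

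Put $\ell_0=\lceil(1+A)s\rceil+1$. The number of extensions of size at most $\ell_0$ is at most $(\ell_0+1)\{(s+\ell_0)n\}^{\ell_0}=e^{O(\kappa)}$.

Let $\mathcal E$ be the event that $\|Z\|_\infty\le z_0$ and that $\|Z_{t\cup H}\|\le C_1\sqrt\kappa$ for all extensions with $|H|\le\min(\ell_0,m)$. We claim that $P(\mathcal E)\to1$ for large $C_1$.

By Chernoff's bound and (7), $P(|Z_j|>z_0)$ is at most $3/(pn)$ for regular $j$, and at most $3e^{-c'L}$ for the at most $n$ others. For a unit vector $u$ supported on $t\cup H$, the same bound gives $P(u^\top Z>C_1\sqrt\kappa/2)\le2e^{-c'C_1^2\kappa}$. A union bound over $H$ and over $1/2$-nets of size $5^{s+|H|}$ proves the claim.

Let $D=\int\Lambda f_s$ be the marginal likelihood ratio of model $t$, and let $\Pi_t(\cdot\mid y)$ be the posterior within that model. The ball $\|\Delta_t\|\le1$ has prior mass at least $e^{-C\kappa}$, and on $\mathcal E$ we have $\Lambda\ge e^{-C\kappa}$ there. Also on $\mathcal E$, within model $t$, $\log\Lambda\le-\lambda\rho^2/4$ when $\|\Delta_t\|=\rho$. By concavity the same holds when $\|\Delta_t\|>\rho$. Hence, on $\mathcal E$,

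$$D\ge e^{-C\kappa},\qquad \Pi_t(B\mid y)\ge1-o(1). \tag{8}$$

### 6.2 Two lemmas

Call $(k,\beta_k)$ *good* if $k=t\cup J$ with $J$ separated, $\beta_t\in B$ and $\beta_J\in Q^+_{|J|}$. Call it *bad* otherwise.

**Lemma 1.** *Under (A1)–(A5), the posterior probability of the bad set, divided by $\pi(t\mid y)$, tends to zero in probability.*

*Proof.* The ratio equals $N/D$, where

$$N=\sum_k\frac{\pi(k)}{\pi(t)}\int_{\rm bad}\Lambda f_{|k|}.$$

By (8) and Markov's inequality, it suffices to show $E(N1_{\mathcal E})\le e^{C\kappa-c'\rho^2}$.

Define the *weight* of a class of models as the sum of $\pi(k)/\pi(t)$ over the class. A class contributes at most its weight times the supremum of $E\{\Lambda(\Delta)1_{\mathcal E}\}$ over the parameters considered.

A uniformly chosen model of size $\ell\le m$ contains a given set of $i$ indices with probability at most $(m/p)^i$. A model omitting exactly $j$ true variables has $(s-|k|)_+\le j$. By (A5), such models have weight at most

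$$p^s(m+1)e^\kappa p^{Aj}\,2^s(m/p)^{s-j}\le e^{C\kappa}p^{(1+A)j}. \tag{9}$$

Requiring them also to contain $i$ given indices outside $t$ multiplies this bound by $(m/p)^i$. We split the bad set into five cases, each excluding the earlier ones.

*Case 1: $\Delta$ is not moderate.* On $\mathcal E$, a $2m$-sparse vector with $\|\Delta\|^2=MmL$ satisfies

$$\log\Lambda(\Delta)\le z_0\sqrt{2m}\,\|\Delta\|-\tfrac\lambda2\|\Delta\|^2+o(1)\le-(A+2)mL,$$

provided $M$ is large. Concavity extends the bound to larger norms. By (9), the contribution is at most $e^{C\kappa}/p$.

*Case 2: $k$ contains an extension of size $\ell_0$.* The weight is at most $e^{C\kappa}p^{(1+A)s-\ell_0}\le e^{C\kappa}/p$, and $E\Lambda=1$.

*Case 3: $k\not\supseteq t$, or $\|\Delta_t\|>\rho$.* Let $K$ consist of $t$ and all indices connected to $t$ by a path in $t\cup k$. Then $K\setminus t$ is an extension of size at most $\min(\ell_0,m)$. No index of $K$ is adjacent to one of $k\setminus K$. By the definition of $\mathcal E$ and (7),

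$$E\{\Lambda(\Delta)1_{\mathcal E}\}\le e^{C_1\sqrt\kappa\|\Delta_K\|+\psi(\Delta-\Delta_K)-\psi(\Delta)}\le e^{C_1\sqrt\kappa\|\Delta_K\|-\lambda\|\Delta_K\|^2/2+o(1)}.$$

If $j\ge1$ true variables are omitted, (A4) gives $\lambda\|\Delta_K\|^2\ge2j(1+A+c_0)L$. The bound is then at most $p^{-(1+A+c_0/2)j}$. By (9), these models contribute at most $e^{C\kappa}p^{-c_0/2}$. If $j=0$, then $\|\Delta_K\|>\rho$ and the contribution is at most $e^{C\kappa-\lambda\rho^2/4}$.

*Case 4: $k=t\cup J$ with $J$ not separated.* Then $J$ contains an index outside $\mathcal N$ or an adjacent pair. The weight is at most

$$e^{C\kappa}\{3sn(m/p)+pn(m/p)^2\}\le e^{C\kappa}/p.$$

*Case 5: $|\Delta_l|>z+\rho$ for some $l\in J$.* Put $h=(|\Delta_l|-z_0)\,\mathrm{sgn}(\Delta_l)\,e_l$, so that $\|h\|\ge\rho/2$. The index $l$ is regular and is adjacent to no other index of $k$. By (7),

$$E\{\Lambda(\Delta)1_{\mathcal E}\}\le e^{z_0\|h\|+\psi(\Delta-h)-\psi(\Delta)}=e^{-\|h\|^2/2+o(1)}.$$

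The contribution is at most $e^{C\kappa-\rho^2/8}$.

Since $\rho^2=o(L)$, the five bounds prove the lemma. ∎

Put $Y_j(u)=\Lambda(ue_j)$. Let $(j_1,\dots,j_d)$ be separated, with $d\le m$. For $\|\Delta_t\|\le\rho$ and $\|u\|_\infty\le z+\rho$, (7) gives

$$\Lambda\Big(\Delta_t+\sum_iu_ie_{j_i}\Big)=\{1+o(1)\}\,\Lambda(\Delta_t)\prod_iY_{j_i}(u_i). \tag{10}$$

The $o(1)$ is nonrandom and uniform. Define $V_0=1$ and

$$V_d(u)=p^{-d}\sum_{(j_1,\dots,j_d)\ \rm separated}\ \prod_{i=1}^dY_{j_i}(u_i).$$

By (10), $EV_d(u)\le1+o(1)$ uniformly in this range.

**Lemma 2.** *Under (A1)–(A3), with $\varepsilon\to0$ and $s\log n=o(\varepsilon^2L)$, we have $E|V_d(u)-1|\to0$ uniformly over $d\le m$ and $\|u\|_\infty\le z-\rho$.*

*Proof.* Put $\xi=2ne^{-\rho^2/2}$, which tends to zero faster than any power of $1/n$. For $j\in\mathcal N$ and scalar $|u|\le z-\rho$, let $\tilde Y_j(u)=Y_j(u)1\{|Z_j|\le z_0\}$. By (7),

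$$\tilde Y_j(u)\le2e^{z_0^2/2-(z_0-|u|)^2/2}\le p\xi.$$

Chernoff's bound under the law with likelihood ratio $Y_j(u)$ gives $E\{Y_j(u)-\tilde Y_j(u)\}\le3e^{-\rho^2/2}\le\xi$. Therefore $W(u)=p^{-1}\sum_{j\in\mathcal N}\tilde Y_j(u)$ has mean at least $1-2\xi$.

For distinct nonadjacent $j,l$, (7) gives

$$E\,Y_j(u)Y_l(u)=e^{\psi(ue_j+ue_l)-\psi(ue_j)-\psi(ue_l)}\le e^{CL\omega_n}.$$

Each of the at most $p(n+1)$ other pairs satisfies $E\,\tilde Y_j\tilde Y_l\le p\xi$. Hence

$$E\{W(u)-1\}^2\le CL\omega_n+(n+5)\xi=o(m^{-2}).$$

Now replace $Y$ by $\tilde Y$ in $V_d$ and sum over one index at a time. At each step at most $m(n+1)$ indices of $\mathcal N$ are excluded, so

$$V_d(u)\ge\prod_{i=1}^d\{W(u_i)-m(n+1)\xi\}_+.$$

It follows that

$$E(1-V_d)_+\le\sum_iE|W(u_i)-1|+m^2(n+1)\xi\to0.$$

Finally, $E|V_d-1|=2E(1-V_d)_++EV_d-1\le o(1)$. ∎

If coefficients $u_i/(\sigma\sqrt n)$ are placed on randomly chosen inactive covariates, the resulting mixture has likelihood ratio at least $\{1-o(1)\}V_d(u)$. This proves the total variation claim made after Theorem 3.

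### 6.3 Proof of Theorem 1

Let $O_d$ be the posterior probability of the good set with $|J|=d$, divided by $\pi(t\mid y)$. There are $\{1+o(1)\}p^d$ ordered $d$-tuples of distinct indices outside $t$, uniformly in $d\le m$. The symmetry of $f_{s+d}$ and (10) therefore give

$$O_d=\{1+o(1)\}\,c_d\int_B\int_{Q_d^+}\frac{f_{s+d}(\beta,\gamma)}{f_s(\beta)}\,V_d(\sigma\sqrt n\,\gamma)\,d\gamma\ \Pi_t(d\beta\mid y).$$

Put $U_0^\pm=1$ and $U_d^\pm=c_d\int_{Q_d^\pm}h_d^\pm(\gamma)V_d(\sigma\sqrt n\,\gamma)\,d\gamma$. By (8), on $\mathcal E$ and uniformly in $d$,

$$\{1-o(1)\}U_d^-\le O_d\le\{1+o(1)\}U_d^+.$$

The functions $h_d^\pm$ are nonrandom, and $U_d^+\ge U_d^-$. Fubini's theorem and Lemma 2 yield

$$E\sum_d|U_d^--R_d^-|=o(R^-),\qquad E\sum_d(U_d^+-U_d^-)\le2(R^+-R^-).$$

Since $1/\pi(t\mid y)\ge\sum_dO_d$, the first inequality in (4) follows. This step used neither Lemma 1 nor the condition on $w_\ell$.

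The same estimates give

$$\sum_d|O_d-R_d^-|=o_P(R^-)+O_P(R^+-R^-).$$

By Lemma 1, $1/\pi(t\mid y)=\sum_dO_d+o_P(1)$, and models omitting a true variable have vanishing posterior probability. This proves the second inequality in (4). Since $R_d^-\le R_d\le R_d^+$, it also proves (5). ∎

### 6.4 Proof of Theorem 2

We first collect facts that also hold for the growing order of Theorem 3.

On $B$ we have $1/n\le|\beta_j|\le2n$, so (2) gives $f_s\ge e^{-Crs\log n}$. Thus (A5) holds with $\kappa=Crs\log n$ and any $\varepsilon\to0$ such that $\kappa=o(\varepsilon^2L)$. By (A4), $\nu_n\ge1+c_0-o(1)$.

Let $S(\beta)=b_0+\sum_j\beta_j^{-2}$, and let $\phi_S$ be the $\mathrm{Gamma}(\alpha,S)$ density. With $q=1-F$,

$$\frac{f_{s+d}(\beta,\gamma)}{f_s(\beta)}=\int_0^\infty\prod_{i=1}^dg_\tau(\gamma_i)\,\phi_{S(\beta)}(\tau)\,d\tau,\qquad \int_{-\delta}^{\delta}g_\tau=q(\tau/\delta^2). \tag{11}$$

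Let $S_-$ and $S_+$ be the minimum and maximum of $S$ on $B$. Both equal $S(\beta_{0t})\{1+O(\varepsilon)\}$. Put $\zeta_\pm=\delta_\pm^2S_\pm=\zeta_n\{1+O(\varepsilon)\}$.

Write $\Gamma_\alpha$ for a $\mathrm{Gamma}(\alpha,1)$ variable, and put $I(x)=x-1-\log x$. The probability that $\Gamma_\alpha/\alpha$ is below $x<1$, or above $x>1$, is at most $e^{-\alpha I(x)}$. We also use $\Gamma(\alpha+1)\ge(\alpha/e)^\alpha$ and $\sum_{d\ge0}\binom{s+d}dq^d=(1-q)^{-(s+1)}$.

The density $g_\tau(\gamma)$ decreases in $\tau$ for $\tau\ge c\gamma^2$, and $\phi_S(\tau)$ increases in $S$ for $S\le\alpha/\tau$. Hence, for $c\le T_1\le\alpha/\zeta_+$ and $\tau_1=T_1\delta_+^2$, we may take

$$h_d^+(\gamma)=\prod_ig_{\tau_1}(\gamma_i)+\int_0^{\tau_1}\prod_ig_\tau(\gamma_i)\,\phi_{S_+}(\tau)\,d\tau.$$

This gives

$$R^+\le F(T_1)^{-(s+1)}+E\{F(T)^{-(s+1)};\,T<T_1\},\qquad T=\Gamma_\alpha/\zeta_+. \tag{12}$$

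*Part (i).* Put $\Phi_d(\zeta)=E\,q(\Gamma_\alpha/\zeta)^d$, so that $R_d=\binom{s+d}d\Phi_d(\zeta_n)$. The function $\Phi_d$ is nondecreasing. The function

$$\zeta^{-\alpha}\Phi_d(\zeta)=\frac1{\Gamma(\alpha)}\int_0^\infty q(T)^dT^{\alpha-1}e^{-\zeta T}dT$$

is nonincreasing. As $\alpha$ is fixed, multiplying $\zeta$ by $1+o(1)$ multiplies $\Phi_d$ by $1+o(1)$, uniformly in $d$.

For $S\in[S_-,S_+]$ we have

$$(S_-/S_+)^\alpha\phi_{S_+}\le\phi_S\le(S_+/S_-)^\alpha\phi_{S_-}.$$

Inserting these bounds in (11) gives functions $h_d^\pm$ with $R^+/R^-\to1$. By Theorem 1, it remains to find the limit of $R$.

If $\nu_n\to\nu<\infty$, the uniformity in $d$ and monotone convergence give $R\to E\,F(\nu\Gamma_\alpha/s)^{-(s+1)}$. This exceeds one. It is finite because the integrand is of order $T^{a-c-1}$ near zero. If $\nu_n\to\infty$, then $R\le E\,F(\Gamma_\alpha/\zeta_n)^{-(s+1)}\to1$ by dominated convergence.

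*Part (ii).* Since $s(\log n)^3=o(L)$, we can choose $\varepsilon$ with $\varepsilon\log s\to0$. Passing to subsequences, assume $\mu_n\to\mu\in[0,\infty]$. Put $\eta=s^{-1/10}$. The gamma hazard rate is bounded on $[c,\infty)$, so $q(T+o(1))/q(T)\to1$ uniformly there.

*Upper bound, for $\mu<\infty$.* Here $c\nu_n\ge\{1-o(1)\}\log s$. Use (12) with

$$T_1=\min\{(1-\eta)\alpha/\zeta_+,\ 2\log s\}.$$

When the minimum is $2\log s$, both $sq(T_1)$ and $\mu_n$ tend to zero. Otherwise $T_1=c\nu_n+o(1)$. In either case $F(T_1)^{-(s+1)}\to e^\mu$.

Put $T_0=T_1/4$, so that $F(T_0)^{-(s+1)}\le\exp(s^{3/4+o(1)})$. Since $P(T<T_1)\le e^{-\alpha\eta^2/2}\le\exp(-c's^{4/5})$, the range $T_0\le T<T_1$ contributes $o(1)$ to (12).

For $T<T_0$ we have $F(T)\ge(T/T_0)^cF(T_0)$, because $F(T)/T^c$ decreases. Also $\zeta_+T_0\le\alpha/4$. This range therefore contributes at most

$$F(T_0)^{-(s+1)}\frac{(\zeta_+T_0)^\alpha}{(a-c)\Gamma(\alpha)}\le\exp(s^{3/4+o(1)})\,\frac{\alpha(e/4)^\alpha}{a-c}\to0.$$

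Thus $\limsup R^+\le e^\mu$.

*Lower bound, for $\mu>0$.* Here $c\nu_n\le2\log s$ eventually. Put $T_2=(1+\eta)\alpha/\zeta_-=c\nu_n+o(1)$ and $\tau_2=T_2\delta_-^2$.

Let $p_0$ be the infimum, over $S\in[S_-,S_+]$, of the $\phi_S$-probability of $[c\delta_-^2,\tau_2]$. Chebyshev's inequality and $\nu_n\ge1+c_0-o(1)$ give $p_0\to1$. By the monotonicity of $g_\tau$, we may take $h_d^-=p_0\prod_ig_{\tau_2}(\gamma_i)$. Then

$$R_d^-=p_0\binom{s+d}dq(T_2)^d\quad(d\ge1),\qquad sq(T_2)/\mu_n\to1.$$

If $\mu=\infty$, then $R_1^-\to\infty$. If $\mu=0$, then $R^+\to1$. If $0<\mu<\infty$, then $R_d^-\to\mu^d/d!$ for each $d$, and the upper bound forces $R^\pm\to e^\mu$. Theorem 1 and Scheffé's lemma complete the proof.

*Part (iii).* Choose $\varepsilon$ with $s\varepsilon\to0$, which is possible since $s^3\log n=o(L)$. By Lemma 1, we need only bound the good part of a model $t\cup J$ with $|J|=d\ge1$. By (10) and (11), its posterior odds relative to $t$ are at most

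$$\frac{2(s+d)!}{s!\,p^d}\,\sup_\tau\prod_{j\in J}B_j(\tau),\qquad B_j(\tau)=\int_{-\delta_+}^{\delta_+}Y_j(\sigma\sqrt n\,\gamma)\,g_\tau(\gamma)\,d\gamma.$$

Put $X_j=\int_{z-\rho<|u|\le z+\rho}Y_j(u)\,du$, which has mean $4\rho$. We have $|\gamma|g_\tau(\gamma)\le C$ for all $\tau$ and $\gamma$. On $\mathcal E$, the bound on $\tilde Y_j$ in Lemma 2 gives $B_j(\tau)\le p\xi+CX_j/z$. Hence, for all $J$ and $\tau$,

$$\sum_{j\in J}B_j(\tau)\le p\,\Omega,\qquad \Omega=m\xi+\frac C{pz}\sum_{j\in\mathcal N}X_j=o_P(1/s).$$

By the arithmetic-geometric mean inequality, $\prod_{j\in J}B_j(\tau)\le(p\Omega)^d/d!$. The odds are therefore at most $2\binom{s+d}d\Omega^d\le2\{(s+1)\Omega\}^d$. This tends to zero in probability, uniformly in $J$. ∎

### 6.5 Proof of Theorem 3

Now $a=2c$ and $c/\log n\to\infty$. Take $T_1=c(1+c_0/2)$. Since $\nu_n\ge1+c_0-o(1)$, we have $\zeta_+\le s$ and $\zeta_+T_1\le\vartheta\alpha$ for a constant $\vartheta<1$. So (12) applies.

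First, $q(T_1)\le e^{-cI(1+c_0/2)}=o(1/s)$. Hence $F(T_1)^{-(s+1)}\to1$.

Next, $F\ge1/2$ on $[c,T_1)$. This range contributes at most $2^{s+1}e^{-\alpha I(\vartheta)}\to0$.

For $T<c$, use $F(T)\ge T^ce^{-T}/\Gamma(c+1)$ and $e^{(s+1-\zeta_+)T}\le e^{(s+1-\zeta_+)c}$. This range contributes at most

$$\Big\{\frac{\Gamma(c+1)e^c}{c^c}\Big\}^{s+1}\frac{(\zeta_+c)^\alpha e^{-\zeta_+c}}{(a-c)\Gamma(\alpha)}\le(3\sqrt c)^{s+1}\,\alpha\,e^{-\alpha I(\vartheta)}.$$

This tends to zero because $\alpha\ge cs$ and $c\to\infty$. Hence $R^+\to1$, and Theorem 1 applies. ∎

### 6.6 Proofs of Corollary 1 and Remark 1

In each case $f_s\ge e^{-Cs\log n}$ on $B$.

For part (i), take $h_d^\pm=\prod_ig(\gamma_i)$. Then

$$R^+\le\{1-\bar g(\delta_+)\}^{-(s+1)},\qquad R_1^-=(s+1)\bar g(\delta_-).$$

For a Poisson size prior with mean $\theta$, we have $c_d=\theta^d/d!$. So $R^+\le e^{\theta\bar g(\delta_+)}$ and $R_1^-=\theta\bar g(\delta_-)$. Theorem 1 gives the claims.

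For part (ii), put $c=r+1/2$, $\alpha=cs+a$ and $S_0=b_n+\|\beta_0\|^2\ge s\delta_n^2$. Given $\beta\in B$, the law of $\tau$ is gamma with shape $\alpha$ and rate $S_0\{1+O(\varepsilon)\}$. The interval $[\alpha/(2S_0),2\alpha/S_0]$ has probability bounded below, and on it $\tau\delta_n^2=O(1)$. We may therefore take $h_1^-(\gamma)=c'(s/S_0)^c\gamma^{2r}$. This gives $R_1^-\ge c's(s\delta_n^2/S_0)^c$, which must tend to zero under consistency.

For Remark 1, equal weights on models give $c_1=p-s$. By (2), $f_{s+1}(\beta,\gamma)/f_s(\beta)\ge e^{-Cs\log n}$ for $\beta\in B$ and $\delta_n/4\le|\gamma|\le\delta_n/2$. We may thus take $R_1^-\ge pe^{-Cs\log n}\to\infty$. ∎

### 6.7 Proof of Proposition 1

Let $t'=t\setminus\{1\}$, and write $\beta'$ for the coefficients in $t'$. Since $\pi(t')\ge\pi(t)$, it suffices to compare the marginal likelihood ratios $D'$ and $D$ of these two models.

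We have $E\|Z_t\|^2\le Cs$, so $\|Z_t\|^2=o_P(s\log n)$. The first bound in (7) holds under the present assumptions. Put

$$f_*=(\sigma\sqrt n)^{-(s-1)}f_{s-1}(\beta_0')\ge e^{-Cs\log n},\qquad \rho_1^2=M_1s\log n,$$

with $M_1$ a large constant. Since $s\le n^{1/4}$, each coordinate of $\beta'$ varies by a factor $1+o(1)$ on $\|\Delta_{t'}\|\le\rho_1$. By (2), $f_{s-1}(\beta')$ varies there by a factor $e^{O(s)}$.

Integrating over the cube $\|\Delta_{t'}\|_\infty\le1$ gives

$$D'\ge f_*\exp\{-Cn\sigma^2\beta_{01}^2-o_P(s\log n)\}. \tag{13}$$

Now consider $D$. By concavity, $\Lambda\le e^{-\lambda\rho_1^2/4}\le f_*e^{-s\log n}$ on $\|\Delta_t\|>\rho_1$, with probability tending to one.

On $\|\Delta_t\|\le\rho_1$ we have $\Lambda\le\exp\{\|Z_t\|^2/(2\lambda)+o(1)\}$. The range of $\Delta_{t'}$ has volume $e^{o(s\log n)}$. Also $\beta_1^2\le Cs\log n/n$ and $S(\beta')\le Csn^{2/5}$, so $\beta_1^2S(\beta')\le n^{-1/11}$.

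Put $\alpha'=c(s-1)+a$. Given $\beta'$, the prior law of $\beta_1^2S(\beta')$ is that of $\Gamma_{\alpha'}/\Gamma_c$ with independent gamma variables. Moreover,

$$P(\Gamma_{\alpha'}\le n^{-1/11}\Gamma_c)\le n^{-\alpha'/11}\frac{\Gamma(\alpha'+c)}{\Gamma(c)\Gamma(\alpha'+1)}\le e^{-c's\log n}.$$

Hence $D\le f_*\exp\{-c's\log n+o_P(s\log n)\}$, where $c'$ does not depend on $c_*\le1$. Comparing with (13) shows that $D/D'\xrightarrow{P}0$ when $c_*$ is small. ∎
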